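# Learning DNF in Polynomial Time with a Nearly Linear Number of Membership Queries Under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty, Jackson and Tamon showed that $s$-term DNF expressions can be learned efficiently under the uniform distribution from a number of membership queries that is quadratic in $s$. They also proved a lower bound of $\Omega(s\log n)$ and asked for the gap to be closed. For constant accuracy, we close it up to a factor polylogarithmic in $s$. We give a polynomial-time algorithm that learns $s$-term DNF on $n$ variables to error $\epsilon$ from $s\cdot\mathrm{poly}(\log s,1/\epsilon)\cdot\log n$ non-adaptive membership queries. Its main component is a replacement for the weak parity subprogram of the Harmonic Sieve.

**Keywords:** PAC Learning; Membership Queries; Disjunctive Normal Form; Uniform Distribution; Query Complexity.

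## 1 Introduction

Jackson's Harmonic Sieve [9] learns DNF in polynomial time with membership queries under the uniform distribution. Bshouty, Jackson and Tamon [2], using an observation of Klivans and Servedio [11], reduced its sample complexity to $\tilde O(rs^2/\epsilon^2)$. Here $s$ is the number of terms and $r$ the number of relevant variables. Feldman [3] gave a non-adaptive algorithm with time $\tilde O(ns^4/\epsilon)$ and $\tilde O(s^4\log^2 n/\epsilon)$ queries.

Every published polynomial-time bound that we know of is at least quadratic in $s$. Nearly linear sample size is known if one allows a superpolynomial search over terms or formulas; see [16], and [1] for testing. The lower bound of [2] is $\Omega(s\log(n-\log s))$. We prove the following.

**Theorem 1** *There are an absolute constant $C_0$ and a randomized algorithm with the following property. It is given $n,s\ge2$, parameters $0<\epsilon,\delta<1/2$, and a membership oracle for a DNF $f$ on $n$ variables with at most $s$ terms. With probability at least $1-\delta$ it outputs a circuit $H$ with $\Pr[H\ne f]\le\epsilon$. It runs in time $\mathrm{poly}(n,s,1/\epsilon,\log(1/\delta))$ and makes*
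$$O\left(s\,\Big(\frac{\log s}{\epsilon}\Big)^{C_0}\log n\,\log\frac1\delta\right)$$
*membership queries, all chosen before any answer is seen.*

For constant or inverse-polylogarithmic $\epsilon$, the bound is $\tilde O(s)\log n$. It is $s^{1+o(1)}\log n$ whenever $\epsilon=s^{-o(1)}$. The running time is one fixed polynomial in all these cases. However, $C_0$ and the degree of that polynomial are large. The theorem does not improve the known running times, nor the known query bounds when $\epsilon$ is as small as, say, $1/s$.

The quadratic cost of the Sieve comes from detecting parities whose correlation with the target is about $1/s$. A term of probability $1/s$ can be *checked* with about $s$ examples, but it must first be found. We find a substitute for it by repeatedly applying a dichotomy to the variables of the term that are still unknown.

If the correlation has high degree in these variables, then queries near a single sample point reveal many of them at once. If it has low degree, then some of them can be dropped. Dropping variables enlarges the subcube, and this pays for a more expensive local search in the next step. The enlarged subcube may also contain many irrelevant points, which we exclude with a randomly generated *filter*. Altogether the steps require guessing only $O(\log(s/\epsilon))$ bits, so a list of polynomial size contains a useful hypothesis.

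Several ingredients are borrowed.

- The local Fourier search is the algorithm of Goldreich and Levin [7, 12], with the coding ideas of [2, 3, 6].
- Learning DNF by matching correlations with its terms follows Kalai, Kanade and Mansour [10] and Feldman [4].
- Our compression of hypotheses is the method of [14, 4], with a calibration test as in [8].
- Extrapolation in a noise parameter is familiar from population recovery [13].

Gheorghiu [5] recently used non-adaptive queries on random restrictions for a different purpose, agnostic learning of DNF. The contribution of the present paper is the search procedure of Section 4 and its use to obtain nearly optimal query complexity.

Sections 2 and 3 contain notation and standard tools. Section 4 develops the search procedure, and Section 5 uses it to learn DNF. Section 6 lists open problems.

## 2 Definitions and Notation

Boolean functions take values in $\{0,1\}$, and logarithms are to base 2. Unless stated otherwise, expectations are over uniform $x\in\{0,1\}^n$. We write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat F(S)=\mathbf E[F\chi_S]$. The point $x[K\leftarrow y]$ agrees with $y$ on $K$ and with $x$ elsewhere. The function $\mathrm{clip}$ rounds a real number to the nearest point of $[0,1]$.

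A term $T$ is identified with its indicator function. Its set of variables is $V(T)$ and its *width* is $|V(T)|$. For $X\subseteq V(T)$, the subterm on $X$ is $T_X$. The absolute values of the Fourier coefficients of a term sum to 1.

Fix $c=10^{-4}$ and put
$$\eta=\frac{\epsilon}{10w^2},\qquad \ell_0=\Big\lceil \frac2c\log\frac1\eta\Big\rceil ,$$
where $w$ is the least integer, above a sufficiently large absolute constant $w_0$, for which
$$\frac{\eta\epsilon}{2s}\ge 2^{\ell_0-w}.\tag{1}$$
Then $2^w=s(\log s/\epsilon)^{O(1)}$. We may therefore spend $2^w\mathrm{poly}(w)\log n$ queries and $\mathrm{poly}(n,2^w)$ time.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $2^{-\Omega(w^2)}$. An intersection of $2^{O(w)}$ such events holds w.o.p. The constant $w_0$ is chosen after all other constants.

A *block* $K\sim\mathcal K_j$ contains each coordinate independently with probability $1-2^{-j/w}$. For $j\le w$ this probability lies between $j/(2w)$ and $j/w$. Such a block avoids a given set of at most $w$ coordinates with probability at least $2^{-j}$. The union of independent blocks from $\mathcal K_i$ and $\mathcal K_j$ has distribution $\mathcal K_{i+j}$. We ignore the negligible error incurred in sampling with fair coins.

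The cost of a guess will be measured by
$$\lambda(t)=t\log(4w/t),\qquad 1\le t\le w.$$
This function is increasing, and $\lambda(t)\ge\max\{2t,\log 4w\}$.

## 3 Sample Size and Extrapolation Theorems

Besides the usual Chernoff–Hoeffding bounds and Chebyshev's inequality for pairwise independent variables, we need two classical facts.

**Lemma 2 (Bernstein)** *Let $Y_1,\dots,Y_N$ be independent copies of a random variable $Y\in[-1,1]$ with $\mathbf E[Y^2]\le\nu$. Their average differs from $\mathbf E[Y]$ by $t$ or more with probability at most $2\exp(-Nt^2/(2\nu+2t))$.*

**Lemma 3 (Chebyshev)** *Let $0<\tau\le1/2$ and $D\geq 1$. Let $\mathcal B(\tau,D)$ be the image of $\{\cos(i\pi/D):0\le i\le D\}$ under an affine map of $[-1,1]$ onto $[\tau^5,\tau]$. Every real polynomial $P$ of degree at most $D$ satisfies*
$$|P(0)|\le e^{3D\tau^2}\max_{\beta\in\mathcal B(\tau,D)}|P(\beta)|.$$

**Proof:** Interpolate $P$ at the nodes. Outside the interval the Lagrange basis polynomials alternate in sign, so their absolute values sum to the absolute value of the rescaled Chebyshev polynomial of degree $D$. The preimage of $0$ has absolute value at most $1+4\tau^4\le\cosh(3\tau^2)$. The sum is therefore at most $\cosh(3D\tau^2)$. □

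## 4 Finding a Significant Feature

### 4.1 The Search Problem

Throughout this section, $h:\{0,1\}^n\to[0,1]$ is a hypothesis that we can evaluate, and $g=f-h$.

**Definition 1 (Filter, Feature)** *A* filter *is a Boolean function $\omega$ together with an integer* level *$\ell\in[\ell_0,w]$. For a filter of level $\ell$ we write $\Lambda=2^{c\ell}$. A* feature *is a product $\phi=\omega t\chi_S$, where $\omega$ is Boolean, $t$ is a term of width at most $w$, and $|S|\le w$. It is* significant *if $\mathbf E[g\phi]^2\ge2^{-w}\mathbf E[\phi^2]>0$.*

Note that $\Lambda\ge\eta^{-2}\ge w^4$.

Fix a filter $\omega$, a term $T$ of width at most $w$, and a set $X\subseteq V(T)$. Let $\bar x$ be $x$ with the coordinates in $X$ overwritten so as to satisfy $T_X$. Put
$$\bar\omega(x)=\omega(\bar x),\qquad \rho_K(x)=\mathbf E_y\,\bar\omega(x[K\leftarrow y]),\qquad \nu_j=\mathbf E_{K\sim\mathcal K_j}\mathbf E_x\sqrt{\rho_K(x)} .$$
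The function $\rho_K$ does not depend on the coordinates in $K\cup X$, and $\rho_K=\rho_{K\setminus X}$. By Jensen's inequality, $\mathbf E_x\sqrt{\rho_K}$ does not decrease when $K$ grows. Also $\nu_0=\mathbf E[\omega\mid T_X]$.

**Definition 2 (Witness)** *The* signal *and the* volume *of $(\omega,X)$ are*
$$\sigma=\big|\mathbf E[g\omega\mid T_X]\big|,\qquad v=\sum_{j\ge0}2^{-j}\nu_j .$$
*The pair $(\omega,X)$ is a* witness *for $T$ if*
$$v\le\Lambda\sigma\qquad\text{and}\qquad 2^{-|X|}\sigma\ge2^{\ell-w}.$$

The volume controls both the measure of $\omega$ inside $T_X$ and the growth of that set when a block of coordinates is freed. We always have $\sigma\le\nu_0\le v\le 2$.

**Theorem 4** *Let $\omega_0$ be a filter of level $\ell_0$. After $O(2^ww^3\log n)$ queries to $f$, at random points whose distribution depends only on $n,s,\epsilon$, one can run a procedure $\mathrm{SEARCH}(h)$ that makes no further queries. Each call uses $\mathrm{poly}(n,2^w)$ time and evaluations of $\omega_0$ and $h$. W.o.p. the following hold in each of the first $2^{3w}$ calls, even if $h$ depends on the earlier calls.*

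*(a) Any function $\phi$ that is returned satisfies $|\phi|\le\omega_0$ and $\mathbf E[g\phi]\ge2^{-w}/4$. It can be evaluated with $\mathrm{poly}(n,2^w)$ time and evaluations of $\omega_0$, and no evaluations of $h$.*

*(b) If $(\omega_0,V(T))$ is a witness for some term $T$ of $f$, then a function is returned.*

The rest of this section proves Theorem 4.

### 4.2 Levin's Algorithm for Short Parities

The following lemma combines ideas from [12, 6, 2, 3]. We include a proof for completeness.

**Lemma 5** *For $a\ge1$ and $0<\xi\le1$, there is a randomized procedure that evaluates $F:\{0,1\}^n\to[-1,1]$ at $O(\xi^{-2}a\log n)$ points chosen independently of $F$. In time $\mathrm{poly}(n,a,1/\xi)$ it lists $O(\xi^{-2})$ sets of size at most $a$. Each fixed $S$ with $|S|\le a$ and $|\hat F(S)|\ge\xi$ is listed with probability at least $1/2$.*

**Proof:** A vector of weight at most $a$ can be recovered efficiently from its BCH syndrome, which has $O(a\log n)$ bits. (If $2a\ge n$, use the vector itself.) Encode the syndrome with an asymptotically good, efficiently decodable binary linear code [15]. This gives $e_1,\dots,e_L\in\mathbb F_2^n$, with $L=O(a\log n)$, such that $S$ can be recovered from $(\chi_S(e_l))_{l\le L}$ despite a constant fraction $c_0$ of errors. Put $e_0=0$.

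Let $2^i$ be the least power of two exceeding $4/(c_0\xi^2)$. Choose $z\in\mathbb F_2^n$ and $R\in\mathbb F_2^{n\times i}$ uniformly. For each $p\in\mathbb F_2^i$ compute
$$Y_l(p)=2^{-i}\sum_{y\in\mathbb F_2^i}F(z+Ry+e_l)(-1)^{p\cdot y},$$
and decode the word $(\mathrm{sign}(Y_0(p)Y_l(p)))_{l\le L}$.

For $p=R^{\mathsf T}1_S$, the number $\chi_S(z+e_l)Y_l(p)$ is the average of $F\chi_S$ over $2^i$ pairwise independent uniform points. It fails to have the sign of $\hat F(S)$ with probability at most $c_0/4$. The expected fraction of wrong symbols is thus at most $c_0/2$, and Markov's inequality completes the proof. □

### 4.3 A Dichotomy for Witnesses

Let $(\omega,X)$ be a witness of level $\ell$. Let $W\subsetneq X$ represent the variables that have already been identified. Define
$$u=|X\setminus W|,\quad k=c^{-2}+100\log\frac wu,\quad a=\lceil\ell/k\rceil,\quad \tau=1-2^{-a/w},\quad m=\lceil\Lambda^3\rceil .\tag{2}$$
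Since $\ell\ge\ell_0\ge k$, we have $\ell/k\le a\le2\ell/k$. Together with $k\ge c^{-2}$, this gives
$$(2^{30}k)^a\le\Lambda^{1/3}\qquad\text{and}\qquad (w/u)^a\le2^{\ell/50}.\tag{3}$$

For the analysis only, define
$$\Gamma_K=1-(1-\rho_K)^m,\qquad \Gamma=\mathbf E_{K\sim\mathcal K_a}\Gamma_K,\qquad G=g\,\omega\,\Gamma .$$
Multiplying by $\Gamma$ loses little signal. Indeed, $\sqrt\rho\,(1-\rho)^m\le m^{-1/2}$ for $\rho\in[0,1]$, so
$$\mathbf E[\omega(1-\Gamma)\mid T_X]=\mathbf E_K\mathbf E_x[\rho_K(1-\rho_K)^m]\le m^{-1/2}\nu_a\le m^{-1/2}2^av\le\sigma/2 .$$
Hence
$$\big|\mathbf E[G\mid T_X]\big|\ge\sigma/2.\tag{4}$$

**Lemma 6** *Let $\sigma_1=\sigma/(44k)^a$. At least one of the following holds.*

*(i) There are a set $B\subseteq X\setminus W$ of size $4\ell$ and a set $X'$ with $X\setminus B\subseteq X'\subseteq X$ and $|X'|\le|X|-4\ell+a$, such that $|\mathbf E[G\mid T_{X'}]|\ge\sigma_1$.*

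*(ii) We have $u\le4\ell$, and some $S\subseteq X\setminus W$ with $|S|<a$ satisfies $|\mathbf E[G\chi_S\mid T_W]|\ge\sigma_1$.*

*(iii) There is a set $X'$ with $W\subseteq X'\subseteq X$, $|X\setminus X'|\le4\ell$ and $|X'\setminus W|\ge a$, such that*
$$\mathbf E_S\big|\mathbf E[G\chi_S\mid T_{X'\setminus S}]\big|\ge\sigma_1,$$
*where $S$ is a uniform $a$-element subset of $X'\setminus W$.*

**Proof:** Change the signs of the characters so that the literal of $T$ on variable $i$ is $(1+\chi_{\{i\}})/2$. This does not affect the statement.

Let $d=\min\{u,4\ell\}$, and let $b_1,\dots,b_d$ be a uniformly random sequence of distinct elements of $X\setminus W$. Put $B=\{b_1,\dots,b_d\}$ and $S_I=\{b_i:i\in I\}$. Expanding the literals on $B$ gives
$$\mathbf E[G\mid T_X]=\sum_{I\subseteq[d]}\mathbf E[G\chi_{S_I}\mid T_{X\setminus B}].$$
Group the sets of size at least $a$ by their $a$ smallest elements. Summing within a group restores the literals in all later positions. Therefore
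$$\mathbf E[G\mid T_X]=\sum_{|I|<a}\mathbf E[G\chi_{S_I}\mid T_{X\setminus B}]+\sum_{|I|=a}\mathbf E[G\chi_{S_I}\mid T_{X_I\setminus S_I}],$$
where $X_I=X\setminus\{b_i:i<\max I,\ i\notin I\}$.

There are at most $(4e\ell/a)^a\le(11k)^a$ summands. By (4), the summand for some $I$ has expected absolute value at least $\sigma/(2(11k)^a)\ge2^a\sigma_1$.

Suppose $|I|=a$. Given $X_I$, the set $S_I$ is a uniform $a$-element subset of $X_I\setminus W$. Fixing a suitable value of $X_I$ gives (iii).

Suppose $|I|<a$. Fix a sequence for which the summand has absolute value at least $2^a\sigma_1$. If $d=u$, this is (ii). Otherwise the identity
$$\mathbf E[G\chi_S\mid T_{X\setminus B}]=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbf E[G\mid T_{(X\setminus B)\cup S'}]$$
gives (i). □

### 4.4 Refining the Filter

The function $\Gamma$ depends on the unknown term. In cases (i) and (ii) we replace it by a function that can be generated blindly.

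A *random child* of a filter $\omega$ is produced as follows.

1. Choose $a\in\{1,\dots,w\}$ uniformly. Put $\tau=1-2^{-a/w}$ and $D=\lceil4w^2/a\rceil$.
2. Choose $\beta\in\mathcal B(\tau,D)$ uniformly.
3. Draw $K\sim\mathcal K_a$, and draw a set $J$ that contains each coordinate independently with probability $\beta$.
4. Draw uniform points $y,z^1,\dots,z^m$, where $m=\lceil\Lambda^3\rceil$, and output
$$\omega'(x)=\omega(x)\wedge\bigvee_{i=1}^m\omega\big(x[J\leftarrow y][K\leftarrow z^i]\big).$$

**Lemma 7** *In case (i) of Lemma 6, there is an integer $\ell'\in[4\ell,w]$ such that, with probability at least $2^{-O(\lambda(\ell'))}$, a random child $\omega'$ with level $\ell'$ makes $(\omega',X')$ a witness. In case (ii), the feature $\omega'T_W\chi_S$ is significant with probability at least $2^{-O(w)}$.*

**Proof:** We treat the two cases together. In case (i) put $\psi=1$. In case (ii) put $B=X\setminus W$, $X'=W$ and $\psi=\chi_S$. In both cases $d=|B|=\min\{u,4\ell\}$ and $|\mathbf E[G\psi\mid T_{X'}]|\ge\sigma_1$. Let
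$$\sigma'=\big|\mathbf E[g\omega'\psi\mid T_{X'}]\big|,$$
and let $v'$ be the volume of $(\omega',X')$.

Suppose that step 1 chooses the value of $a$ in (2), and fix $\beta$. Let $\mathcal F$ be the event that $K\cap X=\emptyset$, that $J\cap X=B$, and that $y$ satisfies $T_B$. We have $1/\tau\le8wk/d$ and $k\le c^{-2}+100\log(w/d)$. Hence
$$\Pr[\mathcal F]\ge4^{-a}(\tau^5/2)^d\ge2^{-O(a+\lambda(d))}.\tag{5}$$
In the next three steps we condition on $\mathcal F$.

*The signal.* For $x$ satisfying $T_{X'}$, the expected value of the disjunction defining $\omega'(x)$ is
$$\mathbf E_{J,y}\,\Gamma(x[J\leftarrow y])=\sum_Q(1-\beta)^{|Q|}\,\hat\Gamma(Q)\chi_Q(x).$$
Only sets $Q$ disjoint from $X$ occur in this sum. So the expected value of $\mathbf E[g\omega'\psi\mid T_{X'}]$ is a polynomial $\Phi(\beta)$, and $\Phi(0)=\mathbf E[G\psi\mid T_{X'}]$.

The function $\Gamma_K$ does not depend on the coordinates in $K$. By Cauchy–Schwarz,
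$$\hat\Gamma(Q)^2\le\Pr[K\cap Q=\emptyset]\cdot\mathbf E_K\hat\Gamma_K(Q)^2 .$$
Thus $\sum_{|Q|>D}\hat\Gamma(Q)^2\le2^{-aD/w}\le2^{-4w}$. On $[0,1]$, therefore, $\Phi$ is within $4^{-w}$ of a polynomial of degree at most $D$.

Since $3D\tau^2\le15a$, Lemma 3 gives a node $\beta$ for which
$$\mathbf E[\sigma']\ge|\Phi(\beta)|\ge e^{-15a}\sigma_1-2\cdot4^{-w}\ge\sigma\Lambda^{-1/2}.\tag{6}$$
The last inequality uses (3) and $\sigma/\Lambda\ge2^{-w}$. Fix this $\beta$.

*The volume.* Let $\rho'_Q$ and $\nu'_j$ be the quantities of Section 4.1 for $(\omega',X')$. Bound $\omega'$ by the sum of the $m$ disjuncts. For fixed $J,K,Q$ this gives
$$\mathbf E_{y,z^1,\dots,z^m}\,\rho'_Q(x)\le m\,\rho_{Q\cup J\cup K}(x).$$
By Jensen's inequality and $\beta\le\tau$, we get $\mathbf E[\nu'_j]\le\sqrt m\,\nu_{j+2a}$. Hence
$$\mathbf E[v']\le\sqrt m\,4^av\le\Lambda^3\sigma.\tag{7}$$

*Both together.* Let $Y=\Lambda\sigma'/\sigma$ if $v'\le\Lambda^4\sigma'$, and let $Y=0$ otherwise. By (6) and (7), $\mathbf E[Y]\ge\Lambda^{1/2}-1\ge3$. Also
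$$Y\le1+\sum_{j\ge0}2^j\,\mathbf 1[Y\ge2^j].$$
So there is an integer $j\ge0$ such that, with probability at least $4^{-j}$,
$$\sigma'\ge2^j\sigma/\Lambda\qquad\text{and}\qquad v'\le\Lambda^4\sigma'.\tag{8}$$
Here $j\le w$, because $\sigma'\le1$.

In case (i), put $\ell'=4\ell+j$. Then (8) gives $v'\le2^{c\ell'}\sigma'$ and
$$2^{-|X'|}\sigma'\ge2^{4\ell-a+j}\Lambda^{-1}2^{\ell-w}\ge2^{\ell'-w}.$$
This forces $\ell'\le w$, and $(\omega',X')$ is a witness.

In case (ii), (8) shows that $\phi=\omega'T_W\chi_S$ satisfies
$$\frac{\mathbf E[g\phi]^2}{\mathbf E[\phi^2]}\ge\frac{2^{-|W|}\sigma'^2}{v'}\ge\frac{2^{\ell-w}}{\Lambda^5}\ge2^{-w}.$$

Finally, remove the conditioning. The success probability is at least $4^{-j}\Pr[\mathcal F]/(w(D+1))$. By (5), this is at least $2^{-O(\lambda(\ell'))}$ in case (i) and at least $2^{-O(w)}$ in case (ii). □

### 4.5 Identifying Variables

From now on, $C$ is a sufficiently large absolute constant. Counts of the form $2^{C\lambda(\cdot)}$ are rounded up.

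A *survey* of a function $F:\{0,1\}^n\to[0,1]$ consists of the following independent choices, for every pair of integers $\ell\in[\ell_0,w]$ and $a\in[1,w]$. Put $\xi=2^{-6c\ell}$.

1. Draw $\lceil2^{w-\ell/2}\rceil$ uniform points, called *anchors*.
2. For each anchor $x$, draw $\lceil2^{\ell/4}\rceil$ blocks $Q\sim\mathcal K_a$.
3. For each pair $(x,Q)$, draw the points $y$ of Lemma 5 with parameters $a,\xi$, and record the values $F(x[Q\leftarrow y])$.

For each $u\in\{1,\dots,w\}$, the survey also contains a *pool* of $2^{C\lambda(u)}$ independent pairs $(J,y)$, with $J\sim\mathcal K_u$ and $y$ uniform. The pools require no evaluations of $F$. A survey therefore uses $O(2^ww^3\log n)$ evaluations.

The same survey serves every filter $\omega$. Put $F_{x,Q}(y)=(F\omega)(x[Q\leftarrow y])$. Run Lemma 5 on $F_{x,Q}$ for all the blocks $Q$ of an anchor $x$, and let $\mathcal L(\omega,x)$ be the union of the resulting lists. It contains fewer than $2^\ell$ sets.

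Given a filter $\omega$ of level $\ell$, a term $t$, and $1\le u\le w$, we define a family $\mathcal E_F(\omega,t,u)$ of *extensions*. Let $k$ and $a$ be as in (2). The family is empty if $a>u$. Otherwise, use the part of the survey indexed by $(\ell,a)$ as follows.

- For each $(J,y)$ in the pool for $u$, say that an anchor $x$ *passes* if $t(x)\,\omega(x[J\leftarrow y])=1$. Select the first $2^{C\lambda(u)}$ anchors that pass.
- For each selected anchor $x$, include every union of at most $2u/a$ members of $\mathcal L(\omega,x)$ that has size at most $u$.

Each anchor contributes at most $2^{2u\ell/a}\le2^{2uk}$ unions, and $uk=O(\lambda(u))$. Hence
$$|\mathcal E_F(\omega,t,u)|\le2^{O(\lambda(u))}.\tag{9}$$

**Definition 3 (Exposed Configuration)** *Let $\omega$ be a filter and $T$ a term of width at most $w$. Let $W\subseteq X'\subseteq X\subseteq V(T)$, with $W\ne X$ and $|X\setminus X'|\le4\ell$. Use the parameters (2), let $v$ be the volume of $(\omega,X)$, and put $\xi=\Lambda^{-6}$ and $R=X'\setminus W$. Let $S$ be a uniform subset of $R$ of size $\min\{a,|R|\}$. Let $K$ be an independent block from $\mathcal K_a$ with $X$ removed. The configuration is* exposed in $F$ *if $2^{-|X|}v\ge2^{\ell-w}$ and*
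$$\mathbf E_{S,K}\,\mathbf E_x\Big[\bar\omega(x)\,\big|\widehat{F_{x,K\cup S}}(S)\big|\ \Big|\ T_{X'}\Big]\ge4\xi v .\tag{10}$$

Whether a configuration is exposed in $f$ does not depend on $h$. This will allow one survey of $f$ to be reused as $h$ changes.

**Lemma 8** *In case (iii) of Lemma 6, and in case (ii) with $X'=W\cup S$, the configuration is exposed in $f$ or in $h$.*

**Proof:** The first condition follows from $v\ge\sigma$.

For the second, fix $S$ and $K$ and average over the coordinates in $K\cup S$, on which $\Gamma_K$ does not depend. Then use $\Gamma_K\le m\rho_K$ and the fact that $\rho_K$ is the average of $\bar\omega$ over the coordinates in $K$. This gives
$$\big|\mathbf E[g\omega\Gamma_K\chi_S\mid T_{X'\setminus S}]\big|\le m\,\mathbf E_x\Big[\bar\omega(x)\,\big|\widehat{g_{x,K\cup S}}(S)\big|\ \Big|\ T_{X'}\Big].$$
We may condition on all of $T_{X'}$ on the right because the integrand does not depend on the coordinates in $S$.

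Average over $S$ and $K$, and recall that $g=f-h$. For $F=f$ or $F=h$, the left side of (10) is at least $\sigma_1/(2m)$. This is at least $4\xi v$, by (3) and $\sigma\ge v/\Lambda$. □

**Lemma 9** *Fix a configuration exposed in $F$. W.o.p. over the survey of $F$, the following hold.*

*(a) If $|R|<a$, then $R\in\mathcal L(\omega,x)$ for some anchor $x$.*

*(b) If $|R|\ge a$, then $\mathcal E_F(\omega,T_W,u)$ contains a set $A\subseteq R$ with $|A|\ge c_1u\sqrt{u/w}$. Here $c_1\in(0,1)$ is an absolute constant.*

**Proof:** *A good anchor exists.* Put
$$b(x)=\mathbf E_{J\sim\mathcal K_u}\,\rho_J(x),\qquad\theta=\xi^24^{-u}/8 .$$
Call $x$ *good* if $T_{X'}(x)=\bar\omega(x)=1$, $b(x)\ge\theta$, and
$$\Pr_{S,K}\Big[\big|\widehat{F_{x,K\cup S}}(S)\big|\ge\xi\Big]\ge\xi .\tag{11}$$
Points that violate (11) contribute at most $2\xi v$ to (10). So a fraction at least $2\xi v$ of $T_{X'}$ satisfies both (11) and $\bar\omega=1$.

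If $b(x)<\theta$, then $\rho_J(x)<2\theta$ with probability at least $1/2$. Hence
$$\Pr[\bar\omega=1,\ b<\theta]\le2\,\mathbf E_J\mathbf E_x\big[\rho_J\mathbf 1[\rho_J<2\theta]\big]\le2\sqrt{2\theta}\,\nu_u\le\xi v .$$
This event is independent of $T_{X'}$. A uniform point is therefore good with probability at least
$$\mu=2^{-|X|}\xi v\ge\xi2^{\ell-w}.$$
Let $N=\lceil\Lambda/\mu\rceil$, which is at most the number of anchors. Except with probability $e^{-\Lambda}$, one of the first $N$ anchors is good. Let $x^*$ be the first good anchor.

*Its list covers many variables.* Let $\pi$ be the probability that a block $Q\sim\mathcal K_a$ meets $X$ in a subset of $R$ of size $\min\{a,|R|\}$. Given this event, $(Q\cap X,\,Q\setminus X)$ is distributed as $(S,K)$. We have $u\le|R|+4\ell\le5k\max\{a,|R|\}$. Using $\tau\ge a/(2w)$ and (3), we obtain
$$\pi\ge\Big(\frac{\max\{a,|R|\}}{4w}\Big)^a\ge\Big(\frac u{20kw}\Big)^a\ge2^{-\ell/50}\Lambda^{-1/3}.$$
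In particular,
$$2^{\ell/4}\pi\xi/4\ge2^{\ell/5}\ge w^4.\tag{12}$$

If $|R|<a$, each block of $x^*$ independently causes $R$ to be listed with probability at least $\pi\xi/2$. With (12), this proves (a).

Now let $|R|\ge a$, and put $\varphi=(\xi/2)^{2/a}/4$. For any $A\subseteq R$ with $|A|<\varphi|R|$,
$$\Pr_S\big[\,|S\cap A|\ge a/2\,\big]\le2^a\varphi^{a/2}=\xi/2 .$$
Start with $A=\emptyset$ and scan the blocks of $x^*$. While $|A|<\varphi|R|$, the next block lists, with probability at least $\pi\xi/4$, a subset of $R$ with more than $a/2$ elements outside $A$. Whenever this happens, add that subset to $A$.

At most $\min\{w,2u/a\}$ additions are possible. By (12) and the Chernoff bound, w.o.p. we reach $|A|\ge\varphi|R|$. Moreover,
$$\varphi\ge\Lambda^{-14/a}/4\ge2^{-14ck-2}=2^{-14/c-2}(u/w)^{0.14}.$$
Since $|R|\ge u/(5k)$ and $k=O((w/u)^{1/4})$, we get $|A|\ge c_1u\sqrt{u/w}$.

*The anchor is selected.* Let $\mathcal F$ be the event that a pair $(J,y)$ from the pool has $J\cap X=X\setminus W$ and that $y$ satisfies $T_{X\setminus W}$. Then
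$$\Pr[\mathcal F]\ge2^{-u}\big(u/(4w)\big)^u\ge2^{-2\lambda(u)}.$$
Given $\mathcal F$, a point $x$ passes with probability exactly $T_W(x)b(x)$. Also
$$\mathbf E[T_Wb]=2^{-|W|}\nu_0\le2^u\mu/\xi .$$
By the Chernoff bound, w.o.p. the sum of $T_W(x)b(x)$ over the first $N$ anchors is at most $\Sigma=2^{u+2}\Lambda/\xi$. Fix anchors with this property.

Given $\mathcal F$, the anchor $x^*$ passes with probability at least $\theta$. By Markov's inequality, more than $2\Sigma/\theta$ of the first $N$ anchors pass with probability at most $\theta/2$. So with conditional probability at least $\theta/2$, the anchor $x^*$ is among the first $2\Sigma/\theta$ anchors that pass.

Since $a\le u$, we have $\ell\le uk=O(\lambda(u))$. Thus $\Sigma$ and $1/\theta$ are both $2^{O(\lambda(u))}$, with constants independent of $C$. For large $C$, w.o.p. some pair in the pool selects $x^*$. Then $A\in\mathcal E_F(\omega,T_W,u)$. □

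### 4.6 The Search and Testing Phases

The queries to $f$ consist of one survey of $f$ and a *test sample* of $O(2^ww^2\log n)$ independent uniform points. Each call of $\mathrm{SEARCH}(h)$ does the following, with fresh random bits.

1. **Build a tree of filters** with root $\omega_0$. A node of level $\ell$ receives $2^{C\lambda(\ell')}$ independent random children of each level $\ell'\in[4\ell,w]$. It also receives $2^{Cw}$ *terminal* random children, which have no level and no children.
2. **Take a survey of $h$.**
3. **List candidate features.** For each node $\omega^*$, consider the filters on the path from the root to $\omega^*$, including the endpoints. Form every term $t$ of width at most $w$ obtainable from the empty term by a sequence of moves of the following kind.
   - Move $i$ chooses an integer $u_i\in[1,w]$, a filter $\omega$ on the path, and $F\in\{f,h\}$.
   - It then adds to the current term $t$ literals of any signs on a set $A\in\mathcal E_F(\omega,t,u_i)$ disjoint from $V(t)$.
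   - Consecutive moves must satisfy $u_{i+1}\le u_i-c_1u_i\sqrt{u_i/w}$.

   The candidates are the features $\omega^*t\chi_S$, where $S$ is empty or belongs to a list $\mathcal L(\omega,x)$, from either survey, for some $\omega$ on the path.
4. **Test the candidates.** Put
$$e(\phi)=\sqrt{2^{-w}\max\{\mathbf E[\phi^2],2^{-w}\}}.$$
Estimate $\mathbf E[f\phi]$ from the test sample. Estimate $\mathbf E[h\phi]$ and $\mathbf E[\phi^2]$ to within $2^{-w}/20$ by sampling, which needs no queries. If for some candidate the estimate of $|\mathbf E[g\phi]|$ is at least half the estimate of $e(\phi)$, return $\pm\phi$ with the sign of the estimated correlation.

**Proof of Theorem 4:** The query bound is immediate.

*Running time.* Levels grow by a factor of at least 4 along a path. So the sum of $\lambda(\ell)$ along a path is at most $\sum_{j\ge0}4^{-j}w(2j+2)=O(w)$. There are at most $2^w$ sequences of levels, so the tree has $2^{O(w)}$ nodes.

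A child is evaluated with $m+1=2^{O(\ell)}$ evaluations of its parent. Every node can therefore be evaluated with $2^{O(w)}$ evaluations of $\omega_0$.

In step 3 there are at most $2^w$ sequences $(u_i)$. By (9), move $i$ can be made in $2^{O(\lambda(u_i))}$ ways. The intervals $(u_i-c_1u_i\sqrt{u_i/w},\,u_i]$ are disjoint, and $\sqrt{w/z}\,\log(4w/z)$ is decreasing in $z$. Hence
$$\sum_i\lambda(u_i)\le\frac1{c_1}\int_0^w\sqrt{\frac wz}\,\log\frac{4w}z\,dz=O(w).$$
So there are $2^{O(w)}$ candidates, and they can be listed within the stated time.

*Events that hold w.o.p.* The trees of all $2^{3w}$ calls depend only on $\omega_0$ and on random bits. They are independent of the survey of $f$ and of the test sample, and they have $2^{O(w)}$ nodes in total. Union bounds give the following.

- For every node $\omega$ of every tree, every term $t$ of width at most $w$, and every $|S|\le w$, the test sample estimates $\mathbf E[f\phi]$ for $\phi=\omega t\chi_S$ to within $e(\phi)/20$. This follows from Lemma 2, since there are $n^{O(w)}$ such features. The other estimates in step 4 also have their stated accuracy.
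- The conclusion of Lemma 9 holds for every configuration exposed in $f$ that is formed from a filter in some tree and a term of $f$. There are $2^{O(w)}$ such configurations.
- In each call, the same holds for configurations exposed in $h$, because the survey of $h$ is fresh.
- In each call, for every witness $(\omega,X)$ formed from a node and a term of $f$, and every $W\subsetneq X$, fix one outcome of Lemma 6. If it is (i) or (ii), then $\omega$ has a child as in Lemma 7, which is terminal in case (ii). This uses the independence of that call's tree from $h$.

Assume all of these events.

*Part (a).* The estimates of $\mathbf E[g\phi]$ and $e(\phi)$ each have error at most $e(\phi)/10$. A returned function therefore has correlation at least $0.35\,e(\phi)\ge2^{-w}/4$ with $g$. Every node of the tree is pointwise at most $\omega_0$.

*Part (b).* Every feature satisfies $|\mathbf E[g\phi]|\le\mathbf E[\phi^2]$. A significant feature thus has $\mathbf E[\phi^2]\ge2^{-w}$ and $|\mathbf E[g\phi]|\ge e(\phi)$, so it passes the test. It remains to show that some candidate is significant.

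Start with the witness $(\omega_0,V(T))$ and $W=\emptyset$. We maintain a witness $(\omega,X)$, with $\omega$ in the tree, and a set $W\subseteq X$ such that $T_W$ is obtainable by moves.

If $W=X$, then $\omega T_X$ is a candidate. It is significant because $2^{-|X|}\sigma^2/\nu_0\ge2^{\ell-w}/\Lambda\ge2^{-w}$. Otherwise apply Lemma 6.

- In case (i), pass to the witness $(\omega',X')$ of Lemma 7 and keep $W$.
- In case (ii), Lemmas 8 and 9(a) place $S$ in one of the lists. Lemma 7 then gives a significant candidate $\omega'T_W\chi_S$.
- In case (iii), Lemmas 8 and 9(b) give an extension $A\subseteq X\setminus W$ with $|A|\ge c_1u\sqrt{u/w}$. Replace $W$ by $W\cup A$. This is a move with $u_i=u$, and every later value of $|X\setminus W|$ is at most $u-|A|$, as step 3 requires.

In cases (i) and (iii) the number $|X\setminus W|$ decreases. The process therefore ends with a significant candidate. □

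## 5 Learning DNF

The learner maintains a Boolean function $U$, the region that it currently classifies as negative. Initially $U\equiv1$. Each stage removes at least half of what remains of every important term, and removes few negative points. We first need two preparations, neither of which queries $f$.

### 5.1 Producing the Initial Filter

**Lemma 10** *Using $\mathrm{poly}(n,2^w)$ time and evaluations of a Boolean function $U$, one can w.o.p. construct a Boolean function $\omega_0\le U$ with the following properties.*

*(a) $\mathbf E[U-\omega_0]\le2(w+1)\eta$.*

*(b) For every term $T$ with $\mathbf E[UT]\ge2^{-w}$, the volume of $(\omega_0,V(T))$ is at most $\mathbf E[U\mid T]/\eta$.*

*The function $\omega_0$ can be evaluated at the same cost.*

**Proof:** Put $r_K(x)=\mathbf E_y\,U(x[K\leftarrow y])$ and
$$\Theta(x)=\sum_{j=0}^w\mathbf E_{K\sim\mathcal K_j}\frac1{r_K(x)+2^{-w}}.$$
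For each $K$ we have $\mathbf E[U/(r_K+2^{-w})]=\mathbf E[r_K/(r_K+2^{-w})]\le1$. So $\mathbf E[U\Theta]\le w+1$.

Replace the expectations over $K$ and $y$ by averages over fixed random samples of size $\mathrm{poly}(n,2^w)$. By Hoeffding's bound and a union bound over $x$, w.o.p. the resulting function $\tilde\Theta$ is within a factor 2 of $\Theta$ everywhere. Let $\omega_0=U\cdot\mathbf 1[\tilde\Theta\le1/\eta]$. Markov's inequality gives (a). Also $\Theta\le2/\eta$ wherever $\omega_0=1$.

For (b), note that $T$ has width at most $w$ and that $p=\mathbf E[U\mid T]\ge2^{-w}$. Let $j\le w$. Draw $K$ from $\mathcal K_j$ conditioned on avoiding $V(T)$, an event of probability at least $2^{-j}$. Draw $x$ uniformly from $T$. By Cauchy–Schwarz,
$$\nu_j^2\le\mathbf E\Big[\frac{\rho_K}{r_K+2^{-w}}\Big]\,\mathbf E[r_K+2^{-w}]=\mathbf E\Big[\frac{\omega_0}{r_K+2^{-w}}\Big]\,(p+2^{-w})\le\frac{2^{j+1}p}\eta\cdot2p .$$
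For $j>w$ use $\nu_j\le1$. Summing gives $v\le7p/\sqrt\eta+2^{-w}\le p/\eta$. □

### 5.2 Compressing a Hypothesis

A feature evaluates $U$ at many points. To keep this cost from compounding over the stages, we replace each hypothesis by a simple one, following [14, 4, 8].

**Lemma 11** *Using $\mathrm{poly}(n,2^w)$ time and evaluations of a Boolean $U$ and of $h:\{0,1\}^n\to[0,1]$, one can w.o.p. construct $q:\{0,1\}^n\to[0,1]$ such that*
$$\big|\mathbf E[U(h-q)\psi]\big|\le2^{-w}$$
*for every term $\psi$ and for $\psi=\mathbf 1[q\ge1-4\eta]$. The function $q$ has a circuit of size $\mathrm{poly}(n,2^w)$ that refers to neither $U$ nor $h$.*

**Proof:** Start with $q\equiv0$. As tests, use all parities and the function $\mathbf 1[q\ge1-4\eta]$ for the current $q$. Apply Lemma 5 repeatedly with $a=n$, and estimate correlations by sampling. W.o.p. we either conclude correctly that all tests satisfy the bound, or find a signed test $\psi$ with $\mathbf E[U(h-q)\psi]\ge2^{-w-1}$.

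In the second case, replace $q$ by $\mathrm{clip}(q+2^{-w-1}\psi)$. This lowers $\mathbf E[U(h-q)^2]$ by at least $4^{-w-1}$. So there are at most $4^{w+1}$ updates, each of which adds a small circuit. The bound for terms follows from the bound for parities. □

### 5.3 One Stage of the Algorithm

A stage takes $U$ as input and uses fresh queries.

1. Construct $\omega_0$ by Lemma 10 and give it level $\ell_0$. Make the queries of Theorem 4. Set $h\equiv1$.
2. While $\mathrm{SEARCH}(h)$ returns a function $\phi$, replace $h$ by $\mathrm{clip}(h+2^{-w}\phi/4)$.
3. Construct $q$ by Lemma 11, and put $Z=\mathbf 1[q\ge1-4\eta]$.
4. Estimate $\mathbf E[\omega_0Z(h-f)]$ to within $\eta/2$ from $O(w^2/\eta^2)$ fresh uniform queries. If the estimate is at least $3\eta/2$, replace $h$ by $\mathrm{clip}(h-\eta\,\omega_0Z)$ and go to step 2.
5. Return $U^+=U(1-Z)$.

**Lemma 12** *W.o.p. a stage calls $\mathrm{SEARCH}$ at most $2^{3w}$ times and executes step 4 at most $\eta^{-2}+1$ times. Its output satisfies*
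$$\mathbf E[(U-U^+)(1-f)]\le\frac\epsilon{2w},$$
*and, for every term $T$ of $f$,*
$$\mathbf E[U^+T]\le\max\Big\{\frac12\mathbf E[UT],\ \frac\epsilon{2s}\Big\}.$$

**Proof:** The potential $\mathbf E[(f-h)^2]$ starts at no more than 1, and clipping cannot increase it. An update in step 2 lowers it by at least $4^{-w}/16$. An update in step 4 lowers it by at least $\eta^2$. This bounds the number of iterations. All updates are supported on $\omega_0$, so $h=1$ wherever $\omega_0=0$.

Consider the final $h$, for which SEARCH returned nothing. Let $T$ be a term of $f$ with $\mathbf E[UT]\ge\epsilon/(2s)$; for other terms there is nothing to prove. We claim that
$$\mathbf E[U(1-h)T]\le\eta\,\mathbf E[UT].$$
The left side equals $\mathbf E[(f-h)\omega_0T]$. If the claim failed, the signal of $(\omega_0,V(T))$ would satisfy $\sigma>\eta\,\mathbf E[U\mid T]$. Lemma 10 would then give $v\le\sigma/\eta^2\le2^{c\ell_0}\sigma$, and (1) would give $2^{-|V(T)|}\sigma\ge2^{\ell_0-w}$. The pair would be a witness, contradicting Theorem 4(b).

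By the claim, Lemma 11 and (1), we have $\mathbf E[U(1-q)T]\le2\eta\,\mathbf E[UT]$. Since $1-q>4\eta$ wherever $Z=0$, it follows that $\mathbf E[U^+T]\le\mathbf E[UT]/2$.

Lemma 11 also gives $\mathbf E[UZ(1-h)]\le4\eta+2^{-w}\le5\eta$. Using the last test in step 4, we conclude that
$$\begin{aligned}\mathbf E[UZ(1-f)]&\le\mathbf E[U-\omega_0]+\mathbf E[\omega_0Z(1-h)]+\mathbf E[\omega_0Z(h-f)]\\&\le2(w+1)\eta+5\eta+2\eta\le\frac\epsilon{2w}.\qquad\square\end{aligned}$$

### 5.4 Sample Complexity

**Proof of Theorem 1:** Run $w$ stages starting from $U\equiv1$, and output $H=1-U$. If a bound on the number of iterations is ever exceeded, stop with an arbitrary output.

*Accuracy.* For $w_0$ large enough, all stages succeed with probability at least $2/3$. In that case the false positives of $H$ have measure at most $\epsilon/2$. Every term satisfies $\mathbf E[UT]\le\max\{2^{-w},\epsilon/(2s)\}=\epsilon/(2s)$. So the false negatives also have measure at most $\epsilon/2$.

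*Time.* At all times, $U$ is a conjunction of at most $w$ thresholds of circuits from Lemma 11. It therefore has size $\mathrm{poly}(n,2^w)$. Within a stage, $\omega_0$ is evaluated from $U$, the features are evaluated from $\omega_0$, and $h$ is a sequence of $2^{O(w)}$ clipped updates. Each of these three layers costs a factor $\mathrm{poly}(n,2^w)$. The total time is $\mathrm{poly}(n,2^w)=\mathrm{poly}(n,s,1/\epsilon)$.

*Queries.* A stage uses $O(2^ww^3\log n)$ queries in step 1 and $O(w^2\eta^{-4})=O(2^w)$ queries in step 4. The total is
$$O(2^ww^4\log n)=s\,(\log s/\epsilon)^{O(1)}\log n .$$
The query points depend only on $n,s,\epsilon$ and the random bits, so all of them can be chosen in advance.

*Confidence.* Run the algorithm $O(\log(1/\delta))$ times with accuracy $\epsilon/2$. Output the hypothesis with the least error on a further uniform sample of size $O(\epsilon^{-2}\log(1/\delta))$. □

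Theorem 8 of [2] states that, for fixed $\epsilon<1/4$ and constant confidence, learning $s$-term DNF on $n$ variables under the uniform distribution requires $\Omega(s\log(n-\log s))$ queries. That bound applies to adaptive algorithms with unlimited time. Combining it with Theorem 1 gives the following.

**Corollary 13** *Fix $\epsilon<1/4$ and $\delta=1/3$, and let $n\ge2\log s$. Non-adaptive polynomial-time algorithms achieve the optimal query complexity of learning $s$-term DNF under the uniform distribution, up to a factor $(\log s)^{O(1)}$.*

## 6 Future Work

The main remaining question concerns the accuracy parameter: do $\tilde O(s/\epsilon)\log n$ queries suffice in polynomial time? Our analysis loses a power of $1/\epsilon$ because the initial witness has a volume-to-signal ratio of up to $\eta^{-2}$, and the search must begin with a large power of that ratio in reserve.

We have made no attempt to optimize constants, and the algorithm is not practical. It would be interesting to combine a nearly linear number of queries with a running time comparable to that of [2, 3].

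## References

[1] Nader H. Bshouty. Almost Optimal Testers for Concise Representations. arXiv:1904.09958, 2019.

[2] Nader H. Bshouty, Jeffrey C. Jackson and Christino Tamon. More Efficient PAC-learning of DNF with Membership Queries Under the Uniform Distribution. *Journal of Computer and System Sciences*, 68(1):205–234, 2004. Preliminary version in COLT 1999.

[3] Vitaly Feldman. Attribute-Efficient and Non-adaptive Learning of Parities and DNF Expressions. *Journal of Machine Learning Research*, 8:1431–1460, 2007.

[4] Vitaly Feldman. Learning DNF Expressions from Fourier Spectrum. In *Proceedings of COLT*, 2012.

[5] Alexandru Gheorghiu. Efficient Agnostic Learning of DNFs with Queries. arXiv:2612.45248.

[6] Oded Goldreich. *Modern Cryptography, Probabilistic Proofs and Pseudorandomness.* Springer-Verlag, 1999.

[7] Oded Goldreich and Leonid Levin. A Hard-Core Predicate for all One-Way Functions. In *Proceedings of STOC*, 25–32, 1989.

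[8] Parikshit Gopalan, Lunjia Hu, Michael P. Kim, Omer Reingold and Udi Wieder. Loss Minimization Through the Lens of Outcome Indistinguishability. In *Proceedings of ITCS*, 2023.

[9] Jeffrey C. Jackson. An Efficient Membership-Query Algorithm for Learning DNF with Respect to the Uniform Distribution. *Journal of Computer and System Sciences*, 55(3):414–440, 1997.

[10] Adam Tauman Kalai, Varun Kanade and Yishay Mansour. Reliable Agnostic Learning. In *Proceedings of COLT*, 2009.

[11] Adam Klivans and Rocco Servedio. Boosting and Hard-Core Sets. In *Proceedings of FOCS*, 1999.

[12] Leonid Levin. Randomness and Non-determinism. *Journal of Symbolic Logic*, 58(3):1102–1103, 1993.

[13] Ankur Moitra and Michael Saks. A Polynomial Time Algorithm for Lossy Population Recovery. In *Proceedings of FOCS*, 2013.

[14] Luca Trevisan, Madhur Tulsiani and Salil Vadhan. Regularity, Boosting, and Efficiently Simulating Every High-Entropy Distribution. In *Proceedings of CCC*, 2009.

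[15] J. H. van Lint. *Introduction to Coding Theory.* Springer-Verlag, 1982.

[16] Karsten Verbeurgt. Learning DNF Under the Uniform Distribution in Quasi-Polynomial Time. In *Proceedings of COLT*, 1990.
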